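# A Short Existence Proof for Principal Curves With Bounded Turn

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sandilya and Kulkarni showed that every distribution with a finite second moment has a principal curve among the curves whose turn is bounded and decays at a prescribed rate far from the origin. We give a short, self-contained proof. It rests on one inequality, which bounds the length of an arc in terms of the norms of its two endpoints. The proof also shows that the turn far from the origin need not decay. It only has to stay below a constant smaller than $\pi$.**

***Index Terms*—Arc length, bounded turn, curve fitting, principal curves, total curvature.**

## I. Introduction

A principal curve summarizes a multivariate distribution by a curve, as the first principal component summarizes it by a line. The notion is due to Hastie and Stuetzle [1]. Kégl *et al.* [2] recast it as the minimization of expected squared distance over curves of bounded length and proved that a minimizer exists. Sandilya and Kulkarni [3] bounded the turn instead, so that entire lines are admissible. They proved existence in this setting [3, Proposition 1] and went on to study learning from samples. Later work treats the choice of the length or turn bound from data [4], more general losses [5], and penalties on length and curvature [6], [7]. The existence results of [2] and [5]–[7] all control the total length. Under a constraint on turn alone, we know of no proof other than that of [3].

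That proof works one ball at a time. It puts a metric on curves modulo reparametrization and obtains compactness within each ball from results of [2] and [8]. It then assembles the limits in the different balls into one curve. Finally, it compares distortions by means of a continuity lemma, a lemma on re-entry into balls, and a truncation of the distribution.

In this note, we replace these steps by one estimate: an arc of an admissible curve is not long unless one of its endpoints is far from the origin. After parametrization by arc length, the Arzelà–Ascoli theorem gives the whole limit curve at once. The estimate keeps the projection of each point within a bounded range of parameters, and Fatou's lemma finishes the argument. Beyond these two theorems and the arc-length parametrization, everything we use is proved below. Applying the Arzelà–Ascoli theorem in this way is standard for curves of bounded length [2], [6]. From [3] we retain the device of checking the constraint on the limit curve through a slightly smaller ball.

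## II. Preliminaries and Notation

We write $B_R$ for the closed ball of radius $R$ about the origin of $\mathbb R^d$.

*Definition 1:* A curve is a continuous map $f\colon I_f\to\mathbb R^d$, where $I_f$ is a closed, possibly unbounded, interval containing $0$. Its distortion at a point $x$ and its expected distortion for a random vector $X$ are

$$\Delta(x,f)=\inf_{t\in I_f}\|x-f(t)\|^2,\qquad \Delta(f)=E[\Delta(X,f)].$$

A principal curve for $X$ in a class of curves is a member of the class that minimizes $\Delta(f)$.

*Definition 2:* Let $A\subset I_f$ be an interval. Times $t_0\le\dots\le t_m$ in $A$ determine a polygon inscribed in $f$ over $A$, with vertices $f(t_i)$ and edges $f(t_i)-f(t_{i-1})$. Its length is the sum of the norms of its edges. Its turn is the sum of the angles, in $[0,\pi]$, between successive edges, with zero edges skipped. The length $l(f,A)$ and the turn $\kappa(f,A)$ are the suprema of these quantities over all such polygons. We set $\kappa(f)=\kappa(f,I_f)$ and $\kappa(f,\emptyset)=0$.

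The following properties of turn are classical [8]–[10]. We include their proofs for completeness.

*Lemma 1:* Let $A,A',A_1,\dots,A_k$ be subintervals of $I_f$.

- (a) If $f_n\to f$ pointwise on $A$, then $\kappa(f,A)\le\liminf_n\kappa(f_n,A)$.
- (b) If $A_1,\dots,A_k$ have disjoint interiors, then $\sum_i\kappa(f,A_i)\le\kappa(f)$.
- (c) If $f$ is not constant on $A\cap A'$, then $\kappa(f,A\cup A')\le\kappa(f,A)+\kappa(f,A')$.

*Proof:* (a) Polygons without zero edges suffice in the supremum, and the turn of such a polygon is continuous in its vertices.

(b) Joining polygons inscribed over the $A_i$, in order, preserves all their angles.

(c) We first recall Milnor's observation [9] that adding a vertex never lowers the turn. A new first or last vertex only adds an edge. Any other new vertex replaces an edge $a+b$ by $a,b$, and we may assume $a,b\ne0$. Replacing $a+b$ by $a,a+b,b$ does not lower the turn, by the triangle inequality for angles. Deleting the middle vector then changes nothing, since it is zero or its direction lies on a shortest arc between those of $a$ and $b$.

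We may therefore assume that a polygon inscribed over $A\cup A'$ has a nonzero edge $e$ with both its times in $A\cap A'$. We may also assume that neither interval contains the other. The part of the polygon ending with $e$ is then inscribed over one interval, and the part beginning with $e$ over the other. Their turns add up to the turn of the polygon. □

## III. Existence of Principal Curves

A bound on total turn does not by itself guarantee a minimizer. An example in [3], a distribution carried by two parallel lines, has none among the curves of turn at most $\pi$, because a U-turn can be placed farther and farther away. The class introduced in [3] therefore also limits the turn made far from the origin.

*Definition 3:* Let $J_R(f)$ be the largest interval containing $0$ that $f$ maps into $B_R$. It is closed, and we take it to be empty if $f(0)\notin B_R$. For $0\le K<\infty$ and a continuous function $\tau\colon(0,\infty)\to[0,\infty)$, let

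$$\mathcal C_{K,\tau}=\{f:\ \kappa(f)\le K,\ \ \kappa(f)-\kappa(f,J_R(f))\le\tau(R)\ \text{ for all }R>0\}.\tag{1}$$

In [3], $\kappa(f,J_R(f))$ is written $\kappa(f|_{B_R})$, and $\tau$ is required to decrease to zero. Throughout this section we assume only that

$$\inf_{R>0}\tau(R)<\pi.$$

Every $f\in\mathcal C_{K,\tau}$ satisfies, by Lemma 1(b),

$$\kappa(f,A)+\kappa(f,A')\le\tau(R)\quad\text{if the intervals }A,\ A',\ J_R(f)\text{ have disjoint interiors.}\tag{2}$$

Empty intervals are allowed here. In particular,

$$\kappa(f)\le\tau(R)\quad\text{if }\|f(0)\|>R.\tag{3}$$

The next lemma is the main estimate.

*Lemma 2:* There is a constant $c$, depending only on $K$ and $\tau$, such that for all $f\in\mathcal C_{K,\tau}$ and all $s\le t$ in $I_f$,

$$l(f,[s,t])\le c\,\bigl(1+\|f(s)\|+\|f(t)\|\bigr).$$

*Proof:* Fix $R>0$ and $\theta\in(0,\pi)$ with $\tau(R)\le\theta$. We use a classical fact [8]: a polygon of turn at most $\theta$ has length at most $\sec(\theta/2)$ times its chord, the distance between its ends. Indeed, its edge directions lie on a path of length at most $\theta$ on the unit sphere. They are thus within angle $\theta/2$ of the midpoint $u$ of that path, and projecting the edges onto $u$ gives the claim.

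Take a polygon inscribed over $[s,t]$. Add to its times $s$, $t$, and any endpoints of $J_R(f)$ lying in $(s,t)$. This does not shorten it. Cut it at these endpoints of $J_R(f)$. By (2), each piece outside $J_R(f)$ has turn at most $\theta$.

If there is a piece inside $J_R(f)$, walk along it and sum its angles. Whenever the sum exceeds $\theta$, cut at the current vertex and reset the sum to zero. This makes at most $K/\theta$ further cuts. The angle at a cut belongs to neither adjacent piece, so every piece now has turn at most $\theta$.

There are at most $2+K/\theta$ cuts, and all are at points of $B_R$. Bounding each chord by the sum of the norms of its ends, we find that the polygon has length at most

$$\sec(\theta/2)\,\bigl(\|f(s)\|+\|f(t)\|+2R\,(2+K/\theta)\bigr).\qquad\square$$

We also need to know that the constraint survives passage to a limit.

*Lemma 3:* If curves $g_n\in\mathcal C_{K,\tau}$ with domain $\mathbb R$ converge pointwise to a curve $g$, then $g\in\mathcal C_{K,\tau}$.

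*Proof:* Lemma 1(a) gives $\kappa(g)\le K$. Since $\tau$ is continuous, it remains to show that $\kappa(g)-\kappa(g,J_R(g))\le\tau(r)$ whenever $0<r<R$. If $\|g(0)\|>r$, this follows from (3), applied to $g_n$ for large $n$, and Lemma 1(a).

Suppose that $\|g(0)\|\le r$. If $J_R(g)$ has a finite right endpoint $b$, then $\|g(b)\|=R$. In that case choose $b'\in(0,b)$ with $r<\|g(b')\|<R$ and put $A_+=[b',\infty)$. Otherwise put $A_+=\emptyset$. Define $A_-$ in the same way on the left.

The intervals $A_-$, $J_R(g)$, $A_+$ cover $\mathbb R$, and $g$ is nonconstant on each nonempty overlap. For large $n$, the interval $A_+$ misses $J_r(g_n)$, because $\|g_n(b')\|>r$. The same holds for $A_-$. Lemma 1(c), Lemma 1(a), and (2) now give, in that order,

$$\begin{aligned}\kappa(g)-\kappa(g,J_R(g))&\le\kappa(g,A_-)+\kappa(g,A_+)\\&\le\liminf_n\,\bigl[\kappa(g_n,A_-)+\kappa(g_n,A_+)\bigr]\le\tau(r).\qquad\square\end{aligned}$$

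We can now prove the existence theorem. The case in which $\tau$ decreases to zero is [3, Proposition 1].

*Proposition 1:* If $E[\|X\|^2]<\infty$ and $\inf\tau<\pi$, then $X$ has a principal curve in $\mathcal C_{K,\tau}$.

*Proof:* The infimum $\Delta^*$ of $\Delta$ over the class is finite, since the class contains the constant curves. Take $f_n\in\mathcal C_{K,\tau}$ with $\Delta(f_n)\to\Delta^*$. By Fatou's lemma, $\liminf_n\Delta(x,f_n)<\infty$ for some $x$. So, along a subsequence, there are times $s_n$ for which $f_n(s_n)$ is bounded. Along a further subsequence, one of the following holds:

- (i) $f_n(0)$ is bounded, in which case we take $s_n=0$;
- (ii) $\|f_n(0)\|\to\infty$.

*The limit curve.* Let $\sigma_n(t)$ be the signed length of $f_n$ from $s_n$ to $t$, which is finite by Lemma 2. Then $f_n=g_n\circ\sigma_n$, where $g_n$ is $1$-Lipschitz on the interval $D_n=\sigma_n(I_{f_n})$. Extend $g_n$ to $\mathbb R$, continuously at any finite end of $D_n$ and as a constant beyond it. The points $g_n(0)=f_n(s_n)$ are bounded. By the Arzelà–Ascoli theorem, we may assume that $g_n$ converges to a curve $g\colon\mathbb R\to\mathbb R^d$, uniformly on bounded intervals.

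*The limit is in the class.* Each polygon inscribed in $g_n$ is a vertexwise limit of polygons inscribed in $f_n$. As in Lemma 1(a), this gives $\kappa(g_n)\le\kappa(f_n)$.

In case (i), $\sigma_n$ maps $J_R(f_n)$ into $J_R(g_n)$, so $\kappa(g_n,J_R(g_n))\ge\kappa(f_n,J_R(f_n))$. Hence $g_n\in\mathcal C_{K,\tau}$, and Lemma 3 gives $g\in\mathcal C_{K,\tau}$.

In case (ii), (3) and Lemma 1(a) give $\kappa(g)\le\liminf_n\kappa(f_n)\le\min\{K,\tau(R)\}$ for every $R$. Again $g\in\mathcal C_{K,\tau}$.

*The limit is optimal.* Fix $x\in\mathbb R^d$ and choose $t_n\in D_n$ with

$$\|x-g_n(t_n)\|^2\le\Delta(x,f_n)+1/n.\tag{4}$$

The points $g_n(t_n)$ are bounded, since $\Delta(x,f_n)\le\|x-g_n(0)\|^2$. Now $|t_n|$ is the length of an arc of $f_n$ with endpoints $g_n(0)$ and $g_n(t_n)$. By Lemma 2, the sequence $t_n$ is bounded. Consequently $g(t_n)-g_n(t_n)\to0$, and

$$\Delta(x,g)\le\liminf_n\|x-g(t_n)\|^2\le\liminf_n\Delta(x,f_n).$$

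Fatou's lemma yields $\Delta(g)\le\liminf_n\Delta(f_n)=\Delta^*$. □

The infimum defining $\Delta(x,g)$ is attained, so the projection onto $g$ used in [3] exists. Indeed, the right side of (4) is at most $\|x-g_n(t)\|^2+1/n$ for every $t$, so any limit point of $t_n$ minimizes $\|x-g(t)\|$.

When $\tau\equiv K$, the second condition in (1) follows from the first. Proposition 1 thus shows that for $K<\pi$ a principal curve exists among all curves of turn at most $K$, with no condition at infinity. The two-line example of [3] has $\tau\equiv K=\pi$, so the strict inequality $\inf\tau<\pi$ cannot be relaxed.

## IV. Conclusion

We derived the existence theorem of Sandilya and Kulkarni from a bound on the length of an arc in terms of its endpoints. The bound lets unbounded curves be handled much like curves of bounded length, with no assembly of local limits and no truncation of the distribution. It also replaces the decay of $\tau$ by the sharp condition $\inf\tau<\pi$.

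The squared distance played little part in the argument. The same proof applies to any nonnegative, continuous, nondecreasing, unbounded function $V$ of the distance with $E[V(\|X\|)]<\infty$. For the principal manifolds discussed in [3], it would be interesting to know which curvature conditions give an analog of Lemma 2, bounding the intrinsic distance between two points in terms of their norms.
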